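# The Price of Gradient Adaptivity in Dynamic Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a dynamic regret algorithm can adapt to the sizes of the gradients. When the variability of the comparator sequence is measured by a weighted Euclidean norm, as in the dynamic-to-static reduction of Jacobsen and Orabona, adapting is essentially free: one algorithm matches, up to a constant, the minimax regret of a learner who is told every gradient norm in advance. We ask whether this holds for every measure of variability, and prove that *the worst-case price of adapting is $\tilde\Theta(T^{1/6})$*, in every dimension and for every norm on the gradients. There is a variability norm for which the informed learner has regret $O(T^{1/3})$ on a family of loss sequences where every uninformed learner suffers $\Omega(\sqrt T)$. Conversely, every comparator class admits an algorithm that is within a factor $O(T^{1/6}\log^5T)$ of the informed learner on all loss sequences. More generally, if the next $\ell$ gradient norms are visible, the price is $\tilde\Theta(\min\{T^{1/6},T/\ell\})$, so even a lookahead of $T^{5/6}$ rounds does not improve the exponent.

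## 1 Introduction

In *Online Linear Optimization* (OLO), a learner plays $w_t\in\mathbb R^d$ in each of $T$ rounds, then observes $g_t\in\mathbb R^d$ and pays $\langle g_t,w_t\rangle$. Upper bounds for this game extend to convex losses by linearization. The *dynamic regret* [27] against a sequence $u=(u_1,\dots,u_T)$ is
$$R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$
A budget on the variability of $u$ defines a nonempty compact class $\mathcal U\subset(\mathbb R^d)^T$, and we write $R_T(\mathcal U):=\max_{u\in\mathcal U}R_T(u)$.

Jacobsen and Orabona [13] observed that $R_T(u)$ is a static regret in $\mathbb R^{dT}$ with losses $\tilde g_t=\mathbf e_t\otimes g_t$. The measure of variability then becomes a design choice. For every positive definite matrix $M$, their approach gives
$$R_T(u)\le\tilde O\Big(\|u\|_M\sqrt{\textstyle\sum_t\|\tilde g_t\|^2_{M^{-1}}}\Big),\tag{1}$$
the product of a variability penalty and a *variance penalty*. The latter depends on the gradients that actually occur, so rounds with small gradients cost little, even though the learner could not foresee them.

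What is the variance penalty of a measure that is not a weighted norm? We cannot simply insert another dual pair of norms in (1). For $d=1$, unit gradients and the norm $\max_t|u_t|$, this would promise regret $\tilde O(\sqrt T)$, whereas random signs force regret $T$.

There is, however, a canonical candidate. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and call $|g|:=(\|g_1\|,\dots,\|g_T\|)$ the *profile* of the losses. For $a\in\mathbb R_+^T$, define
$$V(a):=\inf_{\text{algorithms}}\ \sup_{g:\ |g|\le a}R_T(\mathcal U).$$
This is the minimax regret of a learner who receives the per-round Lipschitz constants $a_1,\dots,a_T$ before the game. If any algorithm guarantees $R_T(\mathcal U)\le B(|g|)$ with $B$ nondecreasing, then $B\ge V$. So $V$ lies below every valid variance penalty of this form. On the unit ball of a weighted norm it is attainable up to a constant (Remark 1). This suggests our question:

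> *For a general measure of variability, how close to $V(|g|)$ can a learner get without knowing $|g|$ in advance?*

**Contributions.** We answer the question up to logarithmic factors, also when the learner can see part of the future. An algorithm has *lookahead* $\ell$ if it knows $\|g_s\|$ for all $s<t+\ell$ when it plays $w_t$. The usual protocol is $\ell=0$. Let $\kappa(T,\ell)$ be the infimum of all $K$ such that, for every class $\mathcal U$, some algorithm with lookahead $\ell$ guarantees $R_T(\mathcal U)\le K\,V(|g|)$ for all $g$.

**Theorem 1.** *There is a universal constant $C$ such that for every $d\ge1$, every norm on $\mathbb R^d$, every $T\ge2$ and every $0\le\ell\le T$,*
$$\frac1{52}\min\Big\{T^{1/6},\frac T\ell\Big\}\ \le\ \kappa(T,\ell)\ \le\ \min\Big\{C\,T^{1/6}\log^5T,\ \Big\lceil\frac T\ell\Big\rceil\Big\},$$
*where $T/0=\infty$.*

We first restate the problem as a martingale inequality (Section 2). The lower bound holds already for the unit ball of a norm (Section 3). The upper bound, which is the main work, uses the informed learners as black boxes to compress the comparator (Section 4). It also yields an analogue of (1) for an arbitrary variability norm (Section 5).

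**Related Work.** Our starting point is the framework of Jacobsen and Orabona [13], who mention norms other than weighted ones as a direction for future work. Gradient-adaptive dynamic regret bounds are also known for the path-length [12], for dictionaries [26] and for kernel norms [14]. Each of these results uses the structure of its own variability measure.

For static regret, games with known per-round Lipschitz constants were studied by Abernethy et al. [1]. On Euclidean balls, adaptive and scale-free methods match their value up to a constant [8, 19]. Shihab and Habib [24] record the constant price of a single unknown Lipschitz constant. In our problem the whole profile is unknown.

The closest earlier work is that of Foster, Rakhlin and Sridharan [10]. They ask when regret can be bounded by the empirical Rademacher complexity, and for linear classes they tie the answer to the unconditional martingale difference (UMD) constants of the norm. For $d=1$, $V(|g|)$ is the empirical Rademacher complexity of the vectors $\tilde g_t$, so we are asking for the worst constant in their problem on the special inputs produced by the reduction of [13]. Their bounds involve the UMD constant of the particular norm and do not determine this quantity. For $d>1$ the benchmarks differ, since $V$ leaves the directions of the gradients adversarial.

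The related decoupling inequalities are known to fail in general Banach spaces [6]. Comparisons of online and offline learning [4] concern worst-case input sequences, whereas we compare the two learners on each profile. For arbitrary $\mathcal U$, we know of no published polynomial lower bound on $\kappa(T,0)$, and of no published upper bound better than the trivial $O(\sqrt T)$.

Our proofs borrow several tools. Section 2 is the backward induction of [5, 9]. The hard instance resembles a tree code [22]. The upper bound uses weighted majority [16], leave-one-out prediction [11], smooth boosting [23], boosting as a route to compression [17], and information-theoretic chaining [3, 21]. Its central step resamples a hidden set from a posterior, in the spirit of the proof of the spread lemma by Mossel et al. [18]. Lemma 6 adapts the counting of shattered sets used for partial concept classes by Alon et al. [2].

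**Notations.** Products and inequalities between sequences are taken round by round. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq[T]$, and $V(A):=V(\mathbf 1_A)$. We write $V_{\mathcal U}$ when the class needs to be specified. Set
$$h(g):=\max_{u\in\mathcal U}\sum_t\langle-g_t,u_t\rangle,\qquad\text{so that}\qquad R_T(\mathcal U)=\sum_t\langle g_t,w_t\rangle+h(g).$$
The function $h$ is convex and subadditive. Algorithms are deterministic and know $\mathcal U$.

All probability spaces are finite, and outcomes of probability zero are discarded. "MDS" means an $\mathbb R^d$-valued martingale difference sequence. Entropy $H$ is measured in nats. We set $L:=\log_2(2T)$, and $C$ denotes a universal constant that may change from line to line.

## 2 A regret-to-martingale reduction

We begin by removing the learner from the problem.

**Proposition 1.**

1. *$V(a)=\sup\{\mathbb E\,h(G): G\text{ an MDS with }|G|\le a\}$, and the infimum defining $V(a)$ is attained. If $d=1$ and the norm is the absolute value, then $V(a)=\mathbb E\,h(\xi a)$ for independent uniform signs $\xi_t$.*
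2. *For $K\ge0$, some algorithm without lookahead guarantees $R_T(\mathcal U)\le K\,V(|g|)$ for all $g$ if and only if $\mathbb E\,h(G)\le K\,\mathbb E\,V(|G|)$ for every MDS $G$.*

*Proof.* Against an MDS, every algorithm has expected regret $\mathbb E\,h(G)$. This gives "$\ge$" in part 1 and "only if" in part 2.

For the converses, take $\Psi=h$ and $\mathcal D_t=\{z:\|z\|\le a_t\}$ in part 1. Take $\Psi(g)=h(g)-KV(|g|)$ and $\mathcal D_t=\mathbb R^d$ in part 2. Define
$$\Phi_t(g_{1:t}):=\sup\ \mathbb E\,\Psi(g_{1:t},G_{t+1:T}),$$
where the supremum is over MDSs with $G_s\in\mathcal D_s$. This is clearly finite in part 1. In part 2, the assumed inequality, subadditivity of $h$ and monotonicity of $V$ give $\Phi_t(g_{1:t})\le h(g_{1:t},0,\dots,0)$. In particular, $\Phi_0\le0$ there.

Given $g_{1:t-1}$, let $\varphi(z)$ be the supremum of $\mathbb E\,\Phi_t(g_{1:t-1},Z)$ over random $Z\in\mathcal D_t$ with mean $z$. Then $\varphi$ is concave, $\varphi(z)\ge\Phi_t(g_{1:t-1},z)$, and $\varphi(0)\le\Phi_{t-1}(g_{1:t-1})$. It is finite because $\varphi(z)+\varphi(-z)\le2\varphi(0)$. Let $-w_t$ be a supergradient of $\varphi$ at $0$, or any vector if $\mathcal D_t=\{0\}$. Then
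$$\langle g_t,w_t\rangle+\Phi_t(g_{1:t})\le\Phi_{t-1}(g_{1:t-1}).$$
Summing gives $\sum_t\langle g_t,w_t\rangle+\Psi(g)\le\Phi_0$, which proves both converses.

Finally, let $d=1$ and $|G|\le a$. Given $G$, draw independent signs $\xi_t$ with means $G_t/a_t$, or mean $0$ if $a_t=0$. These signs form an MDS, so they are independent and uniform. Since $\mathbb E[\xi a\mid G]=G$, Jensen's inequality gives $\mathbb E\,h(G)\le\mathbb E\,h(\xi a)$. ∎

The following properties of $V$ are proved in Appendix D.

**Lemma 1.**

1. *$V$ is nonnegative, nondecreasing, positively homogeneous and subadditive. It is unchanged when $\mathcal U$ is translated.*
2. *For $c\in\mathbb R_+^T$ and $c\,\mathcal U:=\{cu:u\in\mathcal U\}$, we have $V_{c\,\mathcal U}(a)=V_{\mathcal U}(ca)$.*
3. *If $0\in\mathcal U$, then $\big(\sum_t\langle x_t,u_t\rangle^2\big)^{1/2}\le3V(|x|)$ for all $x\in(\mathbb R^d)^T$ and $u\in\mathcal U$.*

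By translation, we assume $0\in\mathcal U$ from now on. Part 3 shows that always playing $0$ has regret at most $3\sqrt T\,V(|g|)$, which is the trivial bound mentioned above.

**Remark 1.** Let $\mathcal U$ be the unit ball of $\|\cdot\|_M$. Proposition 1 and the Khintchine–Kahane inequality give
$$V(|g|)\ge\mathbb E\Big\|\sum_t\xi_t\tilde g_t\Big\|_{M^{-1}}\ge C^{-1}\Big(\sum_t\|\tilde g_t\|^2_{M^{-1}}\Big)^{1/2}.$$
Scale-free FTRL [19] on the losses $\tilde g_t$ attains the right-hand side up to a constant. Hence weighted norms have a constant price.

## 3 Lower bounds for gradient-adaptive dynamic regret

For general norms, Remark 1 fails by a polynomial factor, even when every gradient has norm $0$ or $1$. The proof is in Appendix A.

**Theorem 2.** *Let $r\ge1$ be an integer with $r^6+r\ell\le T$. There are a norm on $\mathbb R^{dT}$, with unit ball $\mathcal U$, and a random loss sequence $g$ with $\|g_t\|\in\{0,1\}$, such that $V(|g|)\le9r^2$ always, while every algorithm with lookahead $\ell$ has*
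$$\mathbb E\,R_T(\mathcal U)\ge r^3/\sqrt2 .$$

In the construction, the past losses determine which sparse set of future rounds will have nonzero gradients. Each possible history has its own comparator, supported on its own active rounds. Once two histories separate, their later active rounds barely overlap. A learner who knows the active rounds can therefore ignore almost all comparators, while an uninformed learner must compete with all of them.

To obtain the lower bound in Theorem 1, let $x=\min\{T^{1/6},T/\ell\}$. If $x\ge2$, then $r=\lfloor x/2\rfloor\ge x/4$ is admissible, and $\kappa(T,\ell)\ge r/(9\sqrt2)\ge x/52$. If $x<2$, it suffices that $\kappa(T,\ell)\ge1$, which follows by playing uniform random signs against a one-dimensional class.

## 4 Gradient-adaptive dynamic regret via compression

The bound $\lceil T/\ell\rceil$ in Theorem 1 is immediate. Cut $[T]$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell$. At the start of an interval $I$ the learner knows $|g|\mathbf 1_I$, and the minimax algorithm for this profile has regret at most $V(|g|)$ on $I$. The other upper bound is the following.

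**Theorem 3.** *For every class $\mathcal U$ and every MDS $G$,*
$$\mathbb E\,h(G)\le C\,T^{1/6}L^5\ \mathbb E\,V(|G|).$$
*Consequently, some algorithm without lookahead guarantees $R_T(\mathcal U)\le C\,T^{1/6}L^5\,V(|g|)$ for all $g\in(\mathbb R^d)^T$.*

The algorithm needs no prior bound on the gradients. We first treat symmetric martingales whose increments have a single scale.

A *sign process* is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ together with signs $\xi_t$ that are $\mathcal F_t$-measurable and uniform given $\mathcal F_{t-1}$. A sequence $x$ is *predictable* if each $x_t$ is $\mathcal F_{t-1}$-measurable, and a random set is predictable if its indicator vector is. A *message* is a random variable $\mathcal M$ on an extension of the probability space, and it may depend on the whole future. A sequence $z$ is *$\mathcal M$-predictable* if each $z_t$ is determined by $\mathcal F_{t-1}$ and $\mathcal M$.

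### 4.1 Trading-off Message Length and Accuracy

The key fact is that a short message lets us predict the losses of the comparator.

**Lemma 2.** *In a sign process, let $x$ be predictable, and let $A$ be a random set such that $|x|\le\mathbf 1_A$ and $V(A)\le1$ always. Let $u$ be any random element of $\mathcal U$, and put $y_t=\langle x_t,u_t\rangle$. For every $s\in[1,T]$, there are a message $\mathcal M$ and an $\mathcal M$-predictable sequence $\hat y$ with*
$$H(\mathcal M)\le CL^3s\qquad\text{and}\qquad\mathbb E\sum_t(y_t-\hat y_t)^2\le CL\,\frac{\sqrt T}{s^{3/2}}.$$

The proof is in Appendix B.1, and its idea is as follows. If the receiver knew $A$, about $s$ nats of feedback would steer the informed learner for $A$ so that it predicts all but $N=1/(s\delta^2)$ of the values $y_t$ to accuracy $\delta$. Our receiver sees only a small sample of $A$, and guesses the rest from the posterior distribution. We show that this raises the number of errors only to about $\sqrt{TN}$, and that errors much larger than $1/s$ can be removed entirely. Summing $\delta^2\sqrt{TN}$ over dyadic $\delta\le1/s$ gives the stated rate.

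**Proposition 2.** *Under the assumptions on $x$ and $A$ in Lemma 2, $\mathbb E\,h(\xi x)\le CL^2T^{1/6}$.*

*Proof.* Let $u$ attain the maximum in $h(\xi x)$, so that $h(\xi x)=-\sum_t\xi_ty_t$. Write $[\![z]\!]:=(\mathbb E\sum_tz_t^2)^{1/2}$. By Lemma 7 in Appendix D, every $\mathcal M$-predictable $z$ satisfies
$$\Big|\mathbb E\sum_t\xi_tz_t\Big|\le\sqrt{2H(\mathcal M)}\ [\![z]\!].\tag{2}$$
Apply Lemma 2 with $s_k=\min\{2^kT^{1/3},T\}$ for $k=0,\dots,k_*$, where $k_*$ is the first index with $s_k=T$. Draw the messages $\mathcal M_k$ independently given the original outcome, and call the predictions $\hat y^k$. We decompose
$$y=\hat y^0+\sum_{k=1}^{k_*}(\hat y^k-\hat y^{k-1})+(y-\hat y^{k_*}).$$

Lemma 1 gives $[\![y]\!]\le3$, so $[\![\hat y^0]\!]\le C\sqrt L$. By (2), the first term contributes at most $CL^2T^{1/6}$.

For the $k$-th increment, apply (2) with the message $(\mathcal M_{k-1},\mathcal M_k)$. Its contribution is at most
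$$C\sqrt{L^3s_k}\cdot\sqrt L\,T^{1/4}s_{k-1}^{-3/4}\le CL^2\,T^{1/6}\,2^{-k/4},$$
which is summable in $k$. The last term contributes at most $\sqrt T\,[\![y-\hat y^{k_*}]\!]\le C\sqrt L$. ∎

### 4.2 From Sign Processes to Arbitrary Martingales

Symmetrizing a general MDS introduces gradients that could have occurred but did not. Our benchmark $V(|G|)$ counts only those that did. The next lemma shows that the difference costs a polylogarithmic factor. For a predictable set $A$, let $A^\pm:=\{t\in A:\xi_t=\pm1\}$.

**Lemma 3.** *There is a universal constant $C_0$ such that, if $A$ is predictable and $V(A^+)\le1$ always, then $\mathbb P\{V(A)>C_0L^2\}\le1/T$.*

This does not follow from symmetry, because later elements of $A$ depend on earlier signs. We prove it in Appendix B.2. Theorem 3 then follows by splitting the rounds according to scale, as shown in Appendix B.3.

**Remark 2.** Let $z_1,\dots,z_T$ be fixed vectors in any normed space $X$. Take $d=1$ and $\mathcal U=\{(\phi(z_t))_t:\|\phi\|_{X^*}\le1\}$. Theorem 3 says that, for every scalar MDS $G$ and independent uniform signs $\xi$,
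$$\mathbb E\Big\|\sum_tG_tz_t\Big\|_X\le C\,T^{1/6}L^5\ \mathbb E\Big\|\sum_t\xi_tG_tz_t\Big\|_X .$$
By Theorem 2, the exponent $1/6$ in this inequality is sharp.

## 5 Recovering Parameter-free Guarantees

So far the variability budget has been fixed. As in (1), it can be removed if a Lipschitz bound is known. The proof is in Appendix C.

**Theorem 4.** *Let $\|\cdot\|_{\mathcal U}$ be any norm on $\mathbb R^{dT}$, with unit ball $\mathcal U$, and let $\Gamma,\epsilon>0$. There is an algorithm such that, whenever $V(\|g_t\|\mathbf e_t)\le\Gamma$ for all $t$, every $u\in\mathbb R^{dT}$ satisfies*
$$R_T(u)\le\epsilon\Gamma+C\,T^{1/6}L^5\,\|u\|_{\mathcal U}\,\big(V(|g|)+\Gamma\big)\log\Big(T+\frac{T\|u\|_{\mathcal U}}{\epsilon}\Big).$$

Thus every variability norm admits a guarantee that separates variability from variance, with the smallest possible variance penalty $V$ and a factor $\tilde O(T^{1/6})$. The instance of Theorem 2 satisfies the assumption with $\Gamma=1$, so taking $\epsilon=1$ shows that the exponent cannot be lowered here either.

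## 6 Conclusion

We have shown that free adaptation to the gradient norms is a special property of measures such as weighted norms. Over all comparator classes, its price is $\tilde\Theta(T^{1/6})$ in every dimension, and lookahead lowers the exponent only beyond $T^{5/6}$ rounds.

Several questions remain. Our bounds differ by a factor $\log^5T$, which we have not tried to optimize. The algorithm of Theorem 3 is defined by backward induction, and we make no claim about its running time. Finally, the hard norm is built at random, and it would be interesting to know whether any familiar measure of variability has a polynomial price.

## A Proofs for Section 3 (Lower bounds for gradient-adaptive dynamic regret)

*Proof of Theorem 2.* We start with $d=1$ and the absolute value. Let $n=r^2$. Divide time into $r$ *stages*, each followed by $\ell$ idle rounds. Each stage has $r$ *blocks*, and each block has $n$ *groups* of $n$ rounds. There are $n$ blocks in total, and the construction occupies $r^6+r\ell$ rounds. Any remaining rounds are idle.

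**The class.** A vector $\sigma\in\{\pm1\}^n$ assigns a sign to each block. For each group in stage $k$, and each assignment of signs to the blocks of stages $1,\dots,k-1$, select one round of the group uniformly and independently. Let $A_\sigma$ be the set of rounds selected for the prefixes of $\sigma$. It contains one round from every group.

Suppose $\sigma$ and $\tau$ first differ in stage $k$. Then $A_\sigma$ and $A_\tau$ agree in stages $1,\dots,k$. Their overlap in later stages is binomial, with at most $n^2$ trials and success probability $1/n$. It is at least $4n$ with probability at most
$$\binom{n^2}{4n}n^{-4n}\le(e/4)^{4n}<4^{-n}.$$
By a union bound, we can fix the selections so that all these overlaps are below $4n$.

Set $u^\sigma_t=\sigma_j$ if $t\in A_\sigma$ lies in block $j$, and $u_t^\sigma=0$ if $t\notin A_\sigma$. Let $\mathcal U$ be the convex hull of the vectors $\pm u^\sigma$ and the unit $\ell_1$-ball. It is the unit ball of a norm.

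**The informed learner.** Fix $\sigma$, and let $\xi$ be independent uniform signs. Let $X_j$ be the sum of $\xi_t$ over the $n$ rounds of $A_\sigma$ in block $j$, and put
$$S_k=\sum_{j\text{ in stages }1,\dots,k}\sigma_jX_j,\qquad Y_k=\sum_{j\text{ in stage }k}|X_j| .$$
Splitting at the first stage where $\tau$ differs from $\sigma$ gives, for every $\tau$,
$$\Big|\sum_{t\in A_\sigma}\xi_tu^\tau_t\Big|\le\max_k|S_k|+\max_kY_k+4n .$$
Doob's inequality gives $\mathbb E\max_k|S_k|\le2(\mathbb ES_r^2)^{1/2}=2n$. Also $\mathbb EY_k\le r\sqrt n=n$ and $\operatorname{Var}Y_k\le rn$, so
$$\mathbb E\max_kY_k\le n+\Big(\sum_k\operatorname{Var}Y_k\Big)^{1/2}\le2n.$$
The $\ell_1$-ball adds at most $1$ to $h$. By Proposition 1, $V(A_\sigma)\le8n+1\le9r^2$.

**The adversary.** We generate $\sigma$ stage by stage. When stage $k$ begins, its selected rounds are already determined. Play independent uniform signs on these rounds, and $0$ on all others. Then choose each $\sigma_j$ in the stage opposite in sign to the sum of the gradients in block $j$, with $\sigma_j=1$ in case of a tie. The resulting profile is $\mathbf 1_{A_\sigma}$.

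During a stage, the lookahead covers only that stage and idle rounds. It therefore reveals nothing beyond the earlier gradients, and the learner's expected loss is $0$. The loss of $u^\sigma$ is minus the sum of the absolute values of the $n$ block sums. By Khintchine's inequality (see Appendix D), the expected regret is at least $n\sqrt{n/2}=r^3/\sqrt2$.

**General $d$.** Choose $v,z\in\mathbb R^d$ with $\|v\|=\|z\|_*=\langle v,z\rangle=1$. Use comparators $u_t^\sigma z$ and gradients $g_tv$, and replace the $\ell_1$-ball by $\{u:\sum_t\|u_t\|_*\le1\}$. The regret lower bound is unchanged. If $G$ is an MDS with $|G|\le\mathbf 1_{A_\sigma}$, then $\langle G_t,z\rangle$ is a scalar MDS with the same bounds, so again $\mathbb E\,h(G)\le8n+1$. ∎

## B Proofs for Section 4 (Gradient-adaptive dynamic regret via compression)

### B.1 Proof of Lemma 2

We keep the notation of Lemma 2 and write $\omega$ for an outcome. By Lemma 1, $|y_t|\le3$. Let $\bar y_t$ be a multiple of $1/T$ nearest to $y_t$, so that $\bar y_t$ takes at most $6T+1$ values. For the next two lemmas, fix
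$$\delta\in\Big[\frac1{2T},\frac1s\Big],\qquad N:=\frac1{s\delta^2}\ge s .$$

An *expert* is a pair $(B,\sigma)$, where $B\subseteq[T]$ has $V(B)\le1$ and $\sigma\in\{\pm1\}^T$. It runs the minimax algorithm for the profile $\mathbf 1_B$ on the gradients $\sigma_tx_t\mathbf 1\{t\in B\}$. When that algorithm plays $w_t$, the expert predicts $p_t=\langle x_t,w_t\rangle$. This prediction depends only on $B$, $x_{1:t}$ and $\sigma_{1:t-1}$. We say the expert is *wrong* at $t$ if $t\in B$ and $|p_t-y_t|>\delta$.

**Lemma 4.** *For each $\omega$ and each $B$ with $V(B)\le1$, there is a distribution $Q$ of $\sigma$ such that $\mathrm{KL}(Q\,\|\,\mathrm{uniform})\le s$ and*
$$\sum_tq_t(\omega,B)\le N,\qquad\text{where}\quad q_t(\omega,B):=Q\{(B,\sigma)\text{ is wrong at }t\}.$$

*Proof.* Let $\theta=s\delta\le1$. Draw the signs in order. Give $\sigma_t$ conditional mean $\theta\operatorname{sgn}(p_t-y_t)$ if the expert is wrong at $t$, and mean $0$ otherwise.

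The regret guarantee against $u(\omega)$ reads $\sum_{t\in B}\sigma_t(p_t-y_t)\le1$. Taking expectations under $Q$ gives $\theta\delta\sum_tq_t\le1$, that is, $\sum_tq_t\le N$. A sign with mean $\pm\theta$ has divergence at most $\theta^2$ from a uniform sign. The chain rule therefore bounds the total divergence by $\theta^2N=s$. ∎

The next lemma is the central step. It applies on any extension of the original probability space.

**Lemma 5.** *Let $\rho\le1/2$, and let $\pi_t\in[0,\rho]$ be random variables that vanish for $t\notin A$. Given $\omega$, form a sample $S$ by including each $t$ independently with probability $\pi_t$. There is a sequence $f$, predictable given the message $(t,\bar y_t)_{t\in S}$ and equal to $0$ outside $A$, such that*
$$\mathbb E\sum_t\pi_t\mathbf 1\{|f_t-y_t|>3\delta\}\le4s+4\min\big\{N,\ 2\rho\sqrt{TN}\big\}.$$

*Proof.* Let $P(\omega,D)$ be the probability of the outcome $\omega$ together with $S=D$, and let $P(D)=\sum_\omega P(\omega,D)$. When $P(D)>0$, define the posterior
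$$\lambda_D(B):=\mathbb P\{A=B\mid S=D\}.$$
It is supported on sets $B\supseteq D$ with $V(B)\le1$. We abbreviate $D\cup\{t\}$ to $D+t$.

**The predictor.** For a set $D$ with $P(D)>0$, consider the following procedure. Give expert $(B,\sigma)$ initial weight $\lambda_D(B)2^{-T}$, and visit the rounds $t\in D$ in order. At round $t$, output the smallest weighted median $m_t(D)$ of the experts' predictions. Then halve the weight of every expert with $|p_t-\bar y_t|>2\delta$.

Set $f_t:=m_t(S+t)$, or $f_t:=0$ if $P(S+t)=0$. Computing $f_t$ requires only $S$, $x_{1:t}$, and the labels $\bar y_\tau$ for $\tau\in S$ with $\tau<t$. So $f$ is predictable given the message. Outside $A$ we have $x_t=0$, and hence $f_t=0$.

Given $\omega$, the value $f_t$ depends only on $S\setminus\{t\}$, so it is independent of the event $t\in S$. The expectation in the lemma therefore equals $\mathbb EZ$, where $Z$ is the number of $t\in S$ with $|m_t(S)-y_t|>3\delta$.

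**Counting mistakes on the sample.** Since $|\bar y_t-y_t|\le\delta$, each of these $Z$ mistakes halves at least half of the current weight. The final total weight is thus at most $(3/4)^Z$. On the other hand, an expert is halved only when it is wrong. For each $B$, apply the Gibbs inequality
$$\ln\mathbb E_{\rm uniform}\,e^{-F}\ge-\mathbb E_QF-\mathrm{KL}(Q\,\|\,\mathrm{uniform})$$
with $Q$ from Lemma 4 and $F$ the number of halvings. Averaging over $B$ by Jensen's inequality gives
$$Z\ln\tfrac43\le s+\sum_B\lambda_S(B)\sum_{t\in S}q_t(\omega,B).$$
Let $X$ be the expectation of the double sum. Then $\mathbb EZ\le4s+4X$, and Lemma 4 gives $X\le N$.

**The sample rarely hits the errors.** It remains to prove $X\le2\rho\sqrt{TN}$. Consider pairs $(D,t)$ with $t\notin D$ and $P(D+t)>0$. Independent sampling gives
$$P(\omega,D+t)=\frac{\pi_t}{1-\pi_t}P(\omega,D)\le2\rho\,P(\omega,D).\tag{3}$$
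In particular $P(D)>0$. Summing (3) over the outcomes with $A=B$ gives
$$P(D+t)\,\lambda_{D+t}(B)\le2\rho\,P(D)\,\lambda_D(B).\tag{4}$$
Define
$$X_{D,t}=\sum_{\omega,B}P(\omega,D+t)\lambda_{D+t}(B)q_t(\omega,B),\qquad Y_{D,t}=\sum_{\omega,B}P(\omega,D)\lambda_D(B)q_t(\omega,B).$$
Then $X=\sum_{D,t}X_{D,t}$, while $\sum_{D,t}Y_{D,t}\le N$ by Lemma 4. Since $q_t\le1$, we have $X_{D,t}\le P(D+t)$. Combining this with (3) and (4),
$$X_{D,t}^2\le P(D+t)\,X_{D,t}\le4\rho^2P(D)\,Y_{D,t}.$$
By Cauchy–Schwarz,
$$X\le2\rho\Big(\sum_{D,t}P(D)\Big)^{1/2}\Big(\sum_{D,t}Y_{D,t}\Big)^{1/2}\le2\rho\sqrt{TN}.\qquad∎$$

*Proof of Lemma 2.* We boost Lemma 5 at one accuracy $\delta$, and then combine the accuracies.

**One accuracy.** Choose $\rho=1/2$ if $\delta=1/s$, in which case $N=s$. Otherwise choose $\rho=s/(2\sqrt{TN})\le1/2$. In both cases the bound in Lemma 5 is at most $8s$. Put
$$n_\delta:=\frac{8s}\rho=\begin{cases}16s&\text{if }\delta=1/s,\\ 16\sqrt{T/s}\,/\delta&\text{otherwise.}\end{cases}$$

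Let $J=2\lceil\log_2T\rceil+1$ and $\mu^1=\mathbf 1_A/T$. For $j=1,\dots,J$, apply Lemma 5 with $\pi=\rho\mu^j$, on the space extended by the earlier samples. Call the resulting predictor $f^j$, and update
$$\mu_t^{j+1}=\begin{cases}\min\{1,4\mu_t^j\}&\text{if }|f^j_t-y_t|>3\delta,\\ \mu^j_t/2&\text{otherwise.}\end{cases}$$
The expected mass $W_j=\mathbb E\sum_t\mu_t^j$ satisfies $W_1\le1$ and $W_{j+1}\le W_j/2+4n_\delta$. Hence $W_j\le8n_\delta$ for all $j$, and each sample has expected size $\rho W_j\le64s$.

Let $F^\delta_t$ be the median of $f_t^1,\dots,f_t^J$. Suppose $|F_t^\delta-y_t|>3\delta$. Then $t\in A$, and the first case of the update occurs at least $(J+1)/2$ times. The weight of $t$ must reach $1$ at some step, since otherwise its final value would be at least $T^{-1}4^{(J+1)/2}2^{-(J-1)/2}>1$. Therefore
$$\mathbb E\,\#\{t:|F^\delta_t-y_t|>3\delta\}\le\sum_{j=1}^{J+1}W_j\le CL\,n_\delta.\tag{5}$$

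**The message.** Carry out this construction for $\delta_i=2^{-i}/s$, $i=0,\dots,i_*$, where $i_*$ is the first index with $\delta_i\le1/T$. All these accuracies lie in $[1/(2T),1/s]$. The message contains all the labelled samples. It also lists $(t,\bar y_t)$ for every round counted in (5) at accuracy $\delta_0$, and on those rounds we replace $F_t^{\delta_0}$ by $\bar y_t$. This extra list has expected length at most $CLs$.

End each list with a separator. The number of lists is deterministic, so this is a prefix-free encoding. Its expected length is at most $CL^2s$, over an alphabet of size $T(6T+1)+1$. Thus $H(\mathcal M)\le CL^3s$.

**Combining the accuracies.** We use Lepski's intersection rule [15]. Let $I_i=[F_t^{\delta_i}-3\delta_i,\,F_t^{\delta_i}+3\delta_i]$, and let $\hat y_t$ be the midpoint of the last nonempty set among $I_0,\ I_0\cap I_1,\ \dots,\ I_0\cap\dots\cap I_{i_*}$.

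After the correction, $y_t\in I_0$ always. If $i\ge1$ is the first index with $y_t\notin I_i$, then $y_t$ and $\hat y_t$ both lie in $I_{i-1}$, so $|y_t-\hat y_t|\le12\delta_i$. If there is no such index, then $|y_t-\hat y_t|\le6/T$. By (5) and $s\le T$,
$$\mathbb E\sum_t(y_t-\hat y_t)^2\le\frac{36}T+CL\sum_{i\ge1}\delta_i^2\,\frac{\sqrt{T/s}}{\delta_i}\le CL\,\frac{\sqrt T}{s^{3/2}}.\qquad∎$$

### B.2 Proof of Lemma 3

We first prove a counting statement.

**Lemma 6.** *Let $A$ be predictable, let $\mathcal S$ be a nonempty family of subsets of $[T]$, and let $k$ be an integer. If $|S\cap A^+|\le k$ always holds for all $S\in\mathcal S$, then*
$$\mathbb E\max_{S\in\mathcal S}2^{|S\cap A^-|}\le(T+1)^k.$$

*Proof.* For an atom $\alpha$ of $\mathcal F_t$, let $\mathcal B(\alpha)$ be the family of sets contained in $A^+(\omega)\cap(t,T]$ for some $\omega\in\alpha$. For $\phi:\mathcal S\to\mathbb R_+$, let $\phi^*(b)=\max\{\phi(S):S\supseteq b\}$, with $\max\emptyset=0$. We show by backward induction on $t$ that, for all $\alpha$ and $\phi$,
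$$\mathbb E\Big[\max_S\phi(S)\,2^{|S\cap A^-\cap(t,T]|}\ \Big|\ \alpha\Big]\le\sum_{b\in\mathcal B(\alpha)}\phi^*(b).\tag{6}$$
For $t=T$, both sides equal $\max_S\phi(S)$.

Now let $\alpha$ be an atom of $\mathcal F_{t-1}$. Each atom $\alpha'\subseteq\alpha$ of $\mathcal F_t$ has $\mathcal B(\alpha')\subseteq\mathcal B(\alpha)$. This settles the case where $t\notin A$ on $\alpha$.

Suppose instead that $t\in A$ on $\alpha$. Let $\mathcal B^\pm$ be the union of the families $\mathcal B(\alpha')$ over the atoms $\alpha'\subseteq\alpha$ with $\xi_t=\pm1$. Apply the induction hypothesis to $\phi$ when $\xi_t=1$, and to $S\mapsto\phi(S)2^{\mathbf 1\{t\in S\}}$ when $\xi_t=-1$. The left-hand side of (6) at $\alpha$ is then at most
$$\frac12\sum_{b\in\mathcal B^+}\phi^*(b)+\frac12\sum_{b\in\mathcal B^-}\max\{\phi^*(b),\,2\phi^*(b+t)\}.$$
A set $b\in\mathcal B^-\setminus\mathcal B^+$ contributes at most $\phi^*(b)$, since $\phi^*(b+t)\le\phi^*(b)$. A set $b\in\mathcal B^+$ contributes at most $\phi^*(b)+\phi^*(b+t)$, and in this case $b+t$ also belongs to $\mathcal B(\alpha)$. All the sets charged are distinct members of $\mathcal B(\alpha)$, which proves (6).

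Finally, take $t=0$ and $\phi\equiv1$. A set $b$ contributes only if $b\subseteq S\cap A^+(\omega)$ for some $S$ and $\omega$, so $|b|\le k$. There are at most $(T+1)^k$ such sets. ∎

*Proof of Lemma 3.* By Lemma 1, $a\mapsto V(|a_1|,\dots,|a_T|)$ is a seminorm on $\mathbb R^T$. For each $B\subseteq[T]$, take a supporting linear functional at $\mathbf 1_B$ and replace its coefficients by their absolute values. This gives $v^B\in\mathbb R_+^T$ with
$$\sum_{t\in B}v_t^B=V(B),\qquad\sum_{t\in S}v^B_t\le V(S)\quad\text{for all }S\subseteq[T].$$
A round that can belong to $A$ can also belong to $A^+$. Every such round therefore satisfies $v_t^B\le V(\{t\})\le1$.

For $i=0,\dots,\lceil\log_2T\rceil$, let $\mathcal S_i$ consist of the sets $\{t:2^{-i-1}<v^B_t\le2^{-i}\}$ for $B\subseteq[T]$. Since $V(A^+)\le1$, each $S\in\mathcal S_i$ has $|S\cap A^+|\le2^{i+1}$. There are at most $T$ values of $i$. By Lemma 6, Markov's inequality and a union bound, with probability at least $1-1/T$,
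$$|S\cap A^-|\le2^{i+1}\log_2(T+1)+2\log_2T\qquad\text{for all $i$ and all }S\in\mathcal S_i.$$
On this event, take $B=A^-$. The coefficients below the last level sum to at most $1$, so
$$V(A^-)\le1+\sum_i2^{-i}\big(2^{i+1}\log_2(T+1)+2\log_2T\big)\le CL^2.$$
The claim follows from $V(A)\le V(A^+)+V(A^-)$. ∎

### B.3 Proof of Theorem 3

**Step 1: a single scale.** We claim that, for any class containing $0$ and any predictable $x$ and $A$,
$$|x|\le\mathbf 1_A\ \text{ and }\ V(A^+)\le1\text{ always}\quad\Longrightarrow\quad\mathbb E\,h(\xi x)\le CL^4T^{1/6}.\tag{7}$$
The set $A^*=\{t\in A:V(A\cap[t])\le C_0L^2\}$ is a predictable initial segment of $A$, and $V(A^*)\le C_0L^2$. Proposition 2, applied to the class $\mathcal U/(C_0L^2)$, gives $\mathbb E\,h(\xi x\mathbf 1_{A^*})\le CL^4T^{1/6}$.

By Lemma 3, $A^*\ne A$ with probability at most $1/T$. Each $t\in A$ has $|\langle x_t,u_t\rangle|\le3V(\{t\})\le3$. The rounds of $A\setminus A^*$ therefore add at most $3$ in expectation, which proves (7).

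**Step 2: symmetrization.** We use sequential symmetrization [20], keeping track of which copy is larger. Generate $G$ as follows. At round $t$, draw two independent vectors from the law of $G_t$ given $G_{1:t-1}$, and name them $Z_t^+,Z_t^-$ so that $\|Z^+_t\|\ge\|Z_t^-\|$. Then draw a fresh uniform sign $\xi_t$, and set $G_t=Z_t^{\xi_t}$ and $G_t'=Z_t^{-\xi_t}$. Let $\mathcal F_t$ be generated by $\xi_{1:t}$ and the pairs up to round $t+1$. This is a sign process.

Given the preceding rounds, $G_t$ and $G_t'$ are independent copies, and later rounds depend on the past only through $G_{1:t}$. Hence $G$ has the correct law and $\mathbb E[G'\mid G]=0$. Put
$$x_t=\tfrac12(Z_t^+-Z_t^-),\qquad m_t=\|Z_t^+\|,\qquad m_t^+=m_t\mathbf 1\{\xi_t=1\}.$$
Then $x$ and $m$ are predictable, $|x|\le m$, and $m^+\le|G|$. By Jensen's inequality,
$$\mathbb E\,h(G)\le\mathbb E\,h(G-G')=2\,\mathbb E\,h(\xi x).\tag{8}$$

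**Step 3: a predictable budget.** Let $\nu_t=V(\{t\})$. By Lemma 1, $|\langle x_t,u_t\rangle|\le3\nu_tm_t$ for all $u\in\mathcal U$. Define the predictable nondecreasing sequence
$$\Lambda_t=\max\Big\{V(m^+\mathbf 1_{[t-1]}),\ \max_{\tau\le t}\nu_\tau m_\tau\Big\}.$$
For $z>0$, at the first round with $\nu_tm_t>z$ the sign is $+1$ with probability $1/2$. Thus $\mathbb P\{\max_t\nu_tm_t>z\}\le2\,\mathbb P\{\max_t\nu_tm_t^+>z\}$. Integrating over $z$ and using $\nu_tm_t^+\le V(m^+)$,
$$\mathbb E\Lambda_T\le3\,\mathbb E\,V(m^+)\le3\,\mathbb E\,V(|G|).\tag{9}$$

For $j\in\mathbb Z$, define the epoch $E_j=\{t:2^{j-1}<\Lambda_t\le2^j\}$. Rounds outside all epochs have $\nu_tm_t=0$ and contribute nothing. If $t$ is the last round of $E_j$, then
$$V(m^+\mathbf 1_{E_j})\le V(m^+\mathbf 1_{[t-1]})+\nu_tm_t\le2^{j+1}.\tag{10}$$

**Step 4: splitting an epoch by scale.** For $i=0,\dots,\lceil\log_2T\rceil$, let
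$$A_{j,i}=\{t\in E_j:2^{j-i-1}<\nu_tm_t\le2^{j-i}\}.$$
These sets are predictable. The other rounds of $E_j$ have $\nu_tm_t\le2^j/T$, so together they contribute at most $3\cdot2^j$.

Fix $j$ and $i$. Define the deterministic weights $c_t=2^{j-i}/\nu_t$, with $c_t=0$ if $\nu_t=0$. On $A_{j,i}$ we have $m_t\le c_t\le2m_t$. Let $x'_t=x_t/c_t$ on $A_{j,i}$ and $x_t'=0$ elsewhere, and let $\mathcal U'=2^{-j-2}c\,\mathcal U$. Then $|x'|\le\mathbf 1_{A_{j,i}}$. By Lemma 1 and (10),
$$V_{\mathcal U'}(A_{j,i}^+)\le2^{-j-1}\,V(m^+\mathbf 1_{E_j})\le1 .$$

Condition on the event that $E_j$ starts at round $t_0$. This event is in $\mathcal F_{t_0-1}$, so the signs from round $t_0$ on remain conditionally uniform. Replacing the earlier signs by fresh ones gives a sign process, and changes neither $\xi x'$ nor $A^+_{j,i}$. We can therefore apply (7) to $\mathcal U'$ and $x'$ under this conditioning. Undoing the scaling and summing over $t_0$,
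$$\mathbb E\,h(\xi x\mathbf 1_{A_{j,i}})\le CL^4T^{1/6}\,2^j\,\mathbb P\{E_j\ne\emptyset\}.$$

Summing over $i$ and $j$, and using the subadditivity of $h$,
$$\mathbb E\,h(\xi x)\le CL^5T^{1/6}\ \mathbb E\sum_{j:\,2^{j-1}<\Lambda_T}2^j\le CL^5T^{1/6}\,\mathbb E\Lambda_T .$$
Together with (8) and (9), this proves the martingale inequality. Proposition 1 supplies the algorithm. ∎

## C Proofs for Section 5 (Recovering Parameter-free Guarantees)

*Proof of Theorem 4.* Let $K\ge1$ be the factor in Theorem 3, and call its algorithm the *base algorithm*. The *gain* of an algorithm is minus its cumulative loss. Let $J=\lceil\log_2T\rceil$. Following [7], we play the sum of the predictions of $J+1$ learners.

Learner $j\in\{0,\dots,J\}$ uses the parameters
$$B=2^j\Gamma,\qquad D=2KB,\qquad\eta=\frac{\epsilon\Gamma}{2D(J+1)}.$$
It is active at round $t$ if $V(|g|\mathbf 1_{[t-1]})\le B$, and plays $0$ otherwise. The profile of its active rounds thus has $V\le B+\Gamma\le2B$.

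While active, the learner works in phases $k=0,1,\dots$. In phase $k$ it starts a fresh copy of the base algorithm, feeds it zeros for the earlier rounds, and plays $\eta2^k$ times its output. The phase ends as soon as the gain of the copy reaches $2D$.

Let $g'$ be the gradients of any prefix of a phase, padded with zeros. By Theorem 3, the gain of the copy on that prefix is at least $h(g')-D\ge-D$. Suppose that $k$ phases are completed in total. We obtain two bounds.

- The learner gains at least $2D\eta(2^k-1)-D\eta2^k=D\eta(2^k-2)\ge-D\eta$.
- The gradients of each phase have $h\le5D$. Indeed, $h\le3D$ before the last round of the phase, and by Lemma 1 that round adds at most $3\Gamma\le2D$.

Since $V(|g|)\le T\Gamma$, there is a smallest $j$ with $2^j\Gamma\ge V(|g|)$. This learner is always active and has $B\le2V(|g|)+\Gamma$. Summing over its phases, the comparator $u$ gains at most $5D(k+1)\|u\|_{\mathcal U}$. The product $D\eta$ is the same for all learners, so
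$$R_T(u)\le(J+2)D\eta+D\max_{k\ge0}\big\{5(k+1)\|u\|_{\mathcal U}-\eta2^k\big\}\le\epsilon\Gamma+CD\|u\|_{\mathcal U}\log\Big(2+\frac{\|u\|_{\mathcal U}}\eta\Big).$$
The theorem follows because $1/\eta\le T^C/\epsilon$. ∎

## D Supporting Lemmas

We use Khintchine's inequality in its sharp form [25]: for $y\in\mathbb R^T$ and independent uniform signs, $\mathbb E|\sum_t\xi_ty_t|\ge\|y\|_2/\sqrt2$.

*Proof of Lemma 1.* We use the formula $V(a)=\sup_{|G|\le a}\mathbb E\,h(G)$. Nonnegativity, monotonicity and homogeneity are immediate. Translation invariance follows from $\mathbb EG=0$.

For subadditivity, let $|G|\le a+a'$ and set $\gamma_t=a_t/(a_t+a_t')$, with $0/0=0$. Then $\gamma G$ and $(1-\gamma)G$ are MDSs bounded by $a$ and $a'$, and $h(G)\le h(\gamma G)+h((1-\gamma)G)$.

Part 2 holds because $G\mapsto cG$ maps the MDSs bounded by $a$ onto those bounded by $ca$.

For part 3, let $y_t=\langle x_t,u_t\rangle$ and take $G=\xi x$. Since $0$ and $u$ both lie in $\mathcal U$,
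$$V(|x|)\ge\mathbb E\max\Big\{0,-\sum_t\xi_ty_t\Big\}=\frac12\,\mathbb E\Big|\sum_t\xi_ty_t\Big|\ge\frac{\|y\|_2}{2\sqrt2}.\qquad∎$$

The last lemma is a sequential form of the information bound of Russo and Zou [21].

**Lemma 7.** *In a sign process, every $\mathcal M$-predictable real sequence $z$ satisfies*
$$\Big|\mathbb E\sum_t\xi_tz_t\Big|\le\Big(2H(\mathcal M)\ \mathbb E\sum_tz_t^2\Big)^{1/2}.$$

*Proof.* Let $\beta_t=\mathbb E[\xi_t\mid\mathcal F_{t-1},\mathcal M]$. Since $\xi_t$ is uniform given $\mathcal F_{t-1}$, Pinsker's inequality gives
$$\tfrac12\mathbb E\beta_t^2\le I(\xi_t;\mathcal M\mid\mathcal F_{t-1})\le H(\mathcal M\mid\mathcal F_{t-1})-H(\mathcal M\mid\mathcal F_t).$$
Summing over $t$ gives $\mathbb E\sum_t\beta_t^2\le2H(\mathcal M)$. The claim follows from $\mathbb E\sum_t\xi_tz_t=\mathbb E\sum_t\beta_tz_t$ and Cauchy–Schwarz. ∎
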